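# A short proof of existence for almost convex optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of a theorem of Carlota and Chá on autonomous control-affine Lagrange problems: under their Basic Hypotheses and their almost convexity condition, existence of a relaxed solution implies existence of a true solution. The proof uses one measurable selection, a threshold rule for choosing between two speeds, and a change of time. It also shows that their additional closedness assumption on the cost of standing still is unnecessary.

**Key–Words:** Optimal control problems, almost convexity, relaxation, reparametrization

## 1 Introduction

A non-convex control problem is often solved by convexifying it and then removing the convexification from a solution. For autonomous problems, one can try to do this by keeping the route of the relaxed trajectory and changing only its timetable.

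We consider the problem $(\mathcal{OCP})$ of minimizing

$$J(x,u):=\int_a^b f_0(x(t),u(t))\,dt\qquad(a<b)$$

over the *admissible pairs*. These consist of $x\in W^{1,1}([a,b],\mathbb R^n)$ and a measurable $u:[a,b]\to\mathbb R^m$ such that

$$x(a)=A,\qquad x(b)=B,\qquad x(t)\in\Omega\quad\forall t, \tag{1}$$

$$x'(t)=f(x(t),u(t)),\qquad u(t)\in U(x(t))\quad\text{a.e.} \tag{2}$$

Here $\Omega\subset\mathbb R^n$, the sets $U(s)\subset\mathbb R^m$ are nonempty for $s\in\Omega$, and $f(s,u)=A_0(s)+B_0(s)u$. A minimizer is called a *true solution*.

Set $f_0(s,u):=\infty$ for $u\notin U(s)$, and let $f_0^{**}(s,\cdot)$ be the bipolar of $f_0(s,\cdot)$. Replacing $U(s)$ by its convex hull $co\,U(s)$, and $f_0$ by $f_0^{**}$, defines the *relaxed pairs*, their cost $J_c$, and the *relaxed solutions*.

Carlota and Chá [1, Theorem 9] proved that existence of a relaxed solution implies existence of a true solution. They assume the hypotheses (BH1)–(BH6) and (ACH), recalled in section 3, together with $\inf J<\infty$ and closedness of

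$$D_0:=\{(s,f_0(s,u)+\mu):\ s\in\Omega,\ u\in U(s),\ f(s,u)=0,\ \mu\ge0\}.$$

Their proof converts both control problems into problems of the calculus of variations, identifies the bipolar of the resulting lagrangian, and recovers a control at the end. The central passage, from a convexified to a non-convex minimizer, is quoted from Carlota and Ornelas [3, Corollary 9]. A variant [1, Theorem 11], based on [2], replaces the assumption on $D_0$ by conditions on the relaxed solution.

We prove the theorem directly, including that central passage, from (BH1)–(BH6) and (ACH) alone. The strategy is the following.

**Step 1.** Along a relaxed pair, select a slow control, a fast control, and a number $e(t)$ which is the price of spending extra time at $x(t)$.

**Step 2.** Where the slow speed is positive, go slowly if the price is below a threshold, and fast if it is above.

**Step 3.** Where the slow speed is zero, go fast. Spend the time saved in a single pause, at a point whose price is at most the average.

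No result of [1], [2] or [3] is used. Nor do we need Liapunov's convexity theorem, the customary tool in such arguments (see e.g. [5]). Apart from elementary measure theory, the only external ingredient is the measurable selection theorem.

Several of the ideas have earlier sources. Almost convexity, and its use through reparametrizations, are due to Cellina and Ornelas [6], and were carried over to lagrangians in [3]. Collecting the waiting time at one state belongs to the line of work [7], [10], [3]. The threshold rule is the classical bathtub principle [9, Theorem 1.14], and cutting the interval into countably many pieces with bounded data is a standard device. Our contribution is to organize the proof around the price $e$ and to locate the pause by averaging. The averaging makes any semicontinuity of the resting cost unnecessary. (For the statements of [2] and [3] we rely on the account in [1].)

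Section 2 contains two elementary facts on changes of time. Section 3 states the hypotheses and carries out Step 1. The main results are in section 4, and section 5 gives an example in which $D_0$ is not closed.

## 2 The reparametrization problem

We write $|S|$ for the Lebesgue measure of $S$. Below, $q(t)$ is the amount of new time spent per unit of old time.

**Proposition 1** *Let $S\subset[a,b]$ be a Borel set and let $q_-,q_+,e:S\to\mathbb R$ be Borel functions, with $q_\pm$ bounded and $q_-<1<q_+$. Then there exist $c\in\mathbb R$ and a Borel function $q$, with $q(t)\in\{q_-(t),q_+(t)\}$, such that*

$$\int_S(q-1)\,dt=0,\qquad (q-1)\,e\le(q-1)\,c\quad\text{on }S.$$

**Proof:** We seek $c$ and a Borel set $E$ with $\{e<c\}\subset E\subset\{e\le c\}$, and take $q:=q_+$ on $E$ and $q:=q_-$ on $S\setminus E$. Any such choice gives the inequality. The equality amounts to $\nu(E)=\kappa$, where

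$$\nu(E):=\int_E(q_+-q_-)\,dt,\qquad \kappa:=\int_S(1-q_-)\,dt.$$

If $|S|=0$, any choice works. Otherwise $0<\kappa<\nu(S)<\infty$, so there is a least real $c$ with $\nu\{e\le c\}\ge\kappa$, and it satisfies $\nu\{e<c\}\le\kappa$. As $r$ goes from $a$ to $b$, the $\nu$-measure of

$$E_r:=\{e<c\}\cup\big(\{e=c\}\cap[a,r]\big)$$

varies continuously from $\nu\{e<c\}$ to $\nu\{e\le c\}$. Hence $\nu(E_r)=\kappa$ for some $r$. □

**Proposition 2** *Let $q:[a,b]\to(0,\infty)$ be Borel and integrable, and let $\sigma$ be the inverse of the increasing homeomorphism $\tau(t):=a+\int_a^tq$. Then*

$$\int_a^{\tau(b)}\varphi(\sigma(r))\,dr=\int_a^b\varphi(t)\,q(t)\,dt \tag{3}$$

*for every Borel $\varphi\ge0$. Moreover, if $x\in W^{1,1}([a,b],\mathbb R^n)$, then $x\circ\sigma$ is absolutely continuous, with derivative $(x'/q)\circ\sigma$ a.e.*

**Proof:** Formula (3) holds for indicators of intervals, by the definition of $\tau$. It therefore holds for all Borel $\varphi\ge0$, and for all Borel $\varphi$ with $\varphi q$ integrable. In particular, preimages of null sets under $\sigma$ are null. Take a Borel version of $x'$ and apply (3) to $\varphi=\chi_{[a,\sigma(r)]}\,x'/q$. This gives

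$$x(\sigma(r))-x(a)=\int_a^r(x'/q)\circ\sigma. \qquad\square$$

## 3 Basic Hypotheses and an auxiliary result

The Basic Hypotheses of [1] are the following, where $gph$ denotes the graph of a multifunction.

- **(BH1)** $\Omega$ is closed.
- **(BH2)** $gph(U)$ and $gph(co\,U)$ are closed.
- **(BH3)** $f_0:gph(U)\to[0,\infty)$ is lower semicontinuous (lsc).
- **(BH4)** $f_0^{**}:gph(co\,U)\to[0,\infty)$ is lsc.
- **(BH5)** $f(s,u)=A_0(s)+B_0(s)u$, with $A_0$ and $B_0$ continuous on $\Omega$.
- **(BH6)** For each $s\in\Omega$, the following three sets are closed:

$$f(s,co\,U(s)),$$
$$\widetilde Q(s):=\{(f(s,u),f_0(s,u)+\mu):u\in U(s),\ \mu\ge0\},$$
$$\{(f(s,u),f_0^{**}(s,u)+\mu):u\in co\,U(s),\ \mu\ge0\}.$$

For $s\in\Omega$ and $v\in\mathbb R^n$ we abbreviate, with $\inf\emptyset:=\infty$,

$$L(s,v):=\inf\{f_0(s,u):u\in U(s),\ f(s,u)=v\},$$
$$L_c(s,v):=\inf\{f_0^{**}(s,u):u\in co\,U(s),\ f(s,u)=v\}.$$

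Since $\widetilde Q(s)$ is closed, *the infimum $L(s,v)$ is attained whenever it is finite*. The almost convexity condition reads:

**(ACH)** Whenever $L_c(s,v)<L(s,v)$, there exist $0\le\lambda<1<\Lambda<\infty$ such that

$$L_c(s,v)=(1-\alpha)L(s,\lambda v)+\alpha L(s,\Lambda v),\qquad\alpha:=\frac{1-\lambda}{\Lambda-\lambda}.$$

This is condition (ACH) of [1], written with $v=f(s,u_0)$. Indeed, the equation $B_0(s)(\gamma u_0-u)=(1-\gamma)A_0(s)$ used there means $f(s,u)=\gamma f(s,u_0)$.

We use the von Neumann–Aumann selection theorem [4, Theorem III.22] in this form. *If $T_0\subset[a,b]$ and $G\subset T_0\times\mathbb R^N$ are Borel sets, and the section of $G$ over each $t\in T_0$ is nonempty, then there is a Lebesgue measurable $g$ with $(t,g(t))\in G$ for all $t\in T_0$.* After a null set is discarded, $g$ is Borel.

**Proposition 3** *Assume (BH1)–(BH6) and (ACH). Let $(x,u)$ be a relaxed pair and put $\ell(t):=f_0^{**}(x(t),u(t))$. Then there exist a Borel set $T\subset[a,b]$ of full measure and Borel functions $\lambda,\Lambda,e:T\to\mathbb R$ and $u_1,u_2:T\to\mathbb R^m$ such that, at each $t\in T$:*

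*(i) either $\lambda=\Lambda=1$, or $0\le\lambda<1<\Lambda$;*

*(ii) both $(\gamma,w)=(\lambda,u_1)$ and $(\gamma,w)=(\Lambda,u_2)$ satisfy*

$$w\in U(x),\qquad f(x,w)=\gamma x',\qquad f_0(x,w)\le\gamma\ell+(1-\gamma)e. \tag{4}$$

**Proof:** Take a Borel set $T_0$ of full measure on which $u$ is Borel, $u\in co\,U(x)$ and $x'=f(x,u)$. By (BH2)–(BH5), conditions (i) and (ii) define a Borel set of points $(t,\lambda,\Lambda,e,u_1,u_2)$ over $T_0$. By the selection theorem, it suffices to satisfy them at each fixed $t\in T_0$. Write $s=x(t)$ and $v=x'(t)$, and note that $L_c(s,v)\le\ell<\infty$.

If $L(s,v)\le\ell$, take $\lambda=\Lambda=1$ and $e=0$, and let $u_1=u_2$ attain $L(s,v)$.

Otherwise (ACH) gives $0\le\lambda<1<\Lambda$ with

$$(1-\alpha)L(s,\lambda v)+\alpha L(s,\Lambda v)\le\ell. \tag{5}$$

Since $0<\alpha<1$, both values of $L$ are finite. Let $u_1$ and $u_2$ attain them. Choose $e$ so that the affine function $p(\gamma):=\gamma\ell+(1-\gamma)e$ satisfies $p(\lambda)=L(s,\lambda v)$. Since $(1-\alpha)p(\lambda)+\alpha p(\Lambda)=p(1)=\ell$, inequality (5) gives $L(s,\Lambda v)\le p(\Lambda)$. □

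## 4 Main results

**Theorem 4** *Assume (BH1)–(BH6) and (ACH). Then for every relaxed pair $(x,u)$ there is an admissible pair $(\widetilde x,\widetilde u)$ with*

$$J(\widetilde x,\widetilde u)\le J_c(x,u).$$

*Consequently, existence of a relaxed solution implies existence of a true solution, and the two minimum values are then equal.*

**Proof:** Apply Proposition 3, and partition $T$ into the sets

$$S_*:=\{\lambda=1\},\qquad S_0:=\{\lambda=0\},\qquad S_k:=\Big\{\frac1{k+1}\le\lambda<\frac1k\Big\}\quad(k\ge1).$$

*Choice of the speed.* Put $q:=1$ on $S_*$ and $q:=1/\Lambda$ on $S_0$. On each $S_k$, $k\ge1$, let $q$ and $c=c_k$ be given by Proposition 1, with $q_-=1/\Lambda$ and $q_+=1/\lambda\le k+1$. Put $w:=u_1$ where $q>1$, and $w:=u_2$ elsewhere in $T$. Outside $T$, put $q:=1$ and $w:=0$.

On $T$, the pair $(1/q,w)$ satisfies (4), so

$$w\in U(x),\qquad f(x,w)=x'/q,\qquad q\,f_0(x,w)\le\ell+(q-1)e. \tag{6}$$

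On $S_*$ the term $(q-1)e$ vanishes. On $S_k$, $k\ge1$, it is at most $(q-1)c_k$, whose integral is zero. Summing over these sets, we obtain

$$\int_{T\setminus S_0}q\,dt=|T\setminus S_0|,\qquad\int_{T\setminus S_0}q\,f_0(x,w)\,dt\le\int_{T\setminus S_0}\ell\,dt. \tag{7}$$

*Choice of the pause.* The time saved on $S_0$ is $d:=\int_{S_0}(1-q)\,dt$, and (7) gives $\int_a^bq\,dt=b-a-d$. If $d=0$, then $S_0$ is null, and the pause is omitted in what follows.

Suppose $d>0$. On $S_0$, condition (4) with $\gamma=0$ gives

$$u_1\in U(x),\qquad f(x,u_1)=0,\qquad 0\le f_0(x,u_1)\le e.$$

The function $e$ cannot exceed, at every point of $S_0$, its own mean with respect to the measure $(1-q)\,dt$. So there is $t_0\in S_0$ with $d\,e(t_0)\le\int_{S_0}(1-q)e\,dt$. Put $s_0:=x(t_0)$ and $w_0:=u_1(t_0)$. By (6),

$$\int_{S_0}q\,f_0(x,w)\,dt+d\,f_0(s_0,w_0)\le\int_{S_0}\ell\,dt. \tag{8}$$

*The new pair.* Let $\tau$ and $\sigma$ be as in Proposition 2. By that proposition and (6), the pair $(x\circ\sigma,w\circ\sigma)$ satisfies (2) on $[a,b-d]$ and goes from $A$ to $B$ within $\Omega$. At time $\tau(t_0)$ it is at $s_0$. Insert there an interval of length $d$ on which the state is $s_0$ and the control is $w_0$.

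Since $w_0\in U(s_0)$ and $f(s_0,w_0)=0$, the resulting pair $(\widetilde x,\widetilde u)$ on $[a,b]$ is admissible. By (3), (7) and (8),

$$J(\widetilde x,\widetilde u)=\int_a^bq\,f_0(x,w)\,dt+d\,f_0(s_0,w_0)\le\int_a^b\ell\,dt=J_c(x,u).$$

Finally, every admissible pair $(y,z)$ is a relaxed pair, and $f_0^{**}\le f_0$. So if $(x,u)$ is a relaxed solution, then

$$J(\widetilde x,\widetilde u)\le J_c(x,u)\le J_c(y,z)\le J(y,z).$$

Thus $(\widetilde x,\widetilde u)$ is a true solution. Taking $(y,z)=(\widetilde x,\widetilde u)$ shows that the minimum values agree. □

**Remark 5** Theorem 4 contains [1, Theorem 9], without the assumption that $D_0$ is closed. It also contains [1, Theorem 11], without the conditions imposed there on the relaxed solution. The Basic Hypotheses served only to make the data Borel, with finite nonnegative costs, and to ensure that finite values of $L$ are attained.

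The remaining main result of [1], its Theorem 10, now follows from the direct method.

**Corollary 6** *Assume (BH1), (BH3)–(BH5), (ACH) and $\inf J<\infty$. Suppose that $U$ is upper semicontinuous with compact values, and that $f_0\ge c_1+c_2|f|$ on $gph(U)$ for some $c_1\in\mathbb R$ and $c_2>0$. Then there is a true solution, and its trajectory is Lipschitz continuous.*

**Proof:** The multifunction $co\,U$ is also upper semicontinuous with compact values. Hence (BH2) and (BH6) hold, and $co\,U$ is bounded on compact subsets of $\Omega$. In particular, every admissible trajectory is Lipschitz. By Theorem 4, it remains to find a relaxed solution.

The function $c_1+c_2|f(s,\cdot)|$ is convex and continuous, so it is a minorant of $f_0^{**}(s,\cdot)$. Along a minimizing sequence $(x_j,u_j)$ for $J_c$, the trajectories therefore have bounded length and stay in a compact subset of $\Omega$. Thus $u_j$ and $x_j'$ are bounded in $L^\infty$. Along a subsequence, $x_j\to x$ uniformly and $u_j\to u$ weakly\* in $L^\infty$. The limit satisfies (1), and $x'=f(x,u)$ by (BH5).

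We apply the lower semicontinuity theorem of [8]: if $F:\mathbb R^n\times\mathbb R^m\to[0,\infty]$ is lsc, and convex in its second variable, then $\int_a^bF(x,u)\,dt$ is sequentially lsc under strong $L^1$ convergence of $x$ and weak $L^1$ convergence of $u$. Take $F:=f_0^{**}$ on the closed set $gph(co\,U)$, and $F:=\infty$ elsewhere. Then $\int_a^bF(x,u)\,dt\le\inf J_c<\infty$. Hence $u\in co\,U(x)$ a.e., and $(x,u)$ is a relaxed solution. □

## 5 Example of application

**Example 7** $(n=m=1)$ Let $g:\mathbb R\to[0,\infty)$ be continuous, and take

- $\Omega=\mathbb R$ and $U(s)\equiv\mathbb R$;
- $f(s,u):=1+su$;
- $f_0(s,u):=g(s)+h(1+su)$, where $h(v):=v^2(v^2-1)^2$.

The bipolar $h^{**}$ vanishes on $[-1,1]$ and equals $h$ elsewhere. Therefore $f_0^{**}(s,u)=g(s)+h^{**}(1+su)$ for all $(s,u)$, and (BH1)–(BH5) hold.

For $s\ne0$, the sets in (BH6) are $\mathbb R$ and the epigraphs of $g(s)+h$ and $g(s)+h^{**}$. For $s=0$, they are $\{1\}$ and, twice, $\{1\}\times[g(0),\infty)$. All of these are closed.

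The inequality $L_c(s,v)<L(s,v)$ occurs only for $s\ne0$ and $0<|v|<1$. There (ACH) holds with $\lambda=0$ and $\Lambda=1/|v|$.

Since the system cannot rest at $s=0$, the set

$$D_0=\{(s,r):\ s\neq0,\ r\ge g(s)\}$$

is not closed, and [1, Theorem 9] does not apply. Theorem 4 gives a true solution for all boundary data which admit a relaxed solution.

For instance, let $g\equiv0$, $[a,b]=[0,4]$, $A=-1$ and $B=1$. Then $x(t)=t/2-1$, with $u=-1/(2x)$ a.e., is a relaxed solution of cost zero. The construction turns it into motion at unit speed, interrupted by a pause of length $2$ at a state $s_0\ne0$ with control $-1/s_0$.

## References

[1] C. Carlota and S. Chá, An existence result for non-convex optimal control problems.

[2] C. Carlota and S. Chá, A new result on existence of minimizers for almost convex integrals, listed in [1] as submitted for publication.

[3] C. Carlota and A. Ornelas, Existence of vector minimizers for nonconvex 1-dim integrals with almost convex Lagrangian, *J. Differential Equations* 243, 2007, pp. 414–426.

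[4] C. Castaing and M. Valadier, *Convex analysis and measurable multifunctions*, Lecture Notes in Math. 580, Springer–Verlag, Berlin 1977.

[5] A. Cellina and G. Colombo, On a classical problem of the calculus of variations without convexity assumptions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7, 1990, pp. 97–106.

[6] A. Cellina and A. Ornelas, Existence of solutions to differential inclusions and to time optimal control problems in the autonomous case, *SIAM J. Control Optim.* 42, 2003, pp. 260–265.

[7] N. Fusco, P. Marcellini and A. Ornelas, Existence of minimizers for some non convex one-dimensional integrals, *Portugal. Math.* 55, 1998, pp. 167–185.

[8] A. D. Ioffe, On lower semicontinuity of integral functionals I, *SIAM J. Control Optim.* 15, 1977, pp. 521–538.

[9] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, Providence 2001.

[10] A. Ornelas, Existence of scalar minimizers for simple convex integrals with autonomous lagrangian measurable on the state variable, *Nonlinear Anal.* 67, 2007, pp. 2485–2496.
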